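# Adaptive Non-parametric Learning in Repeated Contextual Auctions with Strategic Buyer: A Sharp Threshold at Smoothness 3d

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a seller who repeatedly posts prices to one discounting strategic buyer, whose valuation is a private function of an adversarial $d$-dimensional context. Drutsa (2020) obtained strategic regret $O(T^{d/(d+1)})$ when this function is Lipschitz with a known constant. We show that the seller does not need this knowledge and can profit from smoothness she is not told about. One randomized horizon-independent algorithm attains the minimax regret $\Theta(T^{d/(d+\beta)})$, without logarithmic factors, simultaneously for all Hölder exponents $0<\beta\le 3d$ and all Hölder constants. No algorithm does so on a longer interval $(0,B]$, and we determine the exact price of adaptation beyond the threshold. We also determine this price for deterministic algorithms, which can dispense with the Lipschitz constant but cannot be optimal for two different exponents.

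## 1. Introduction

Many auctions on an ad exchange have only one bidder, so the reserve price acts as a posted price. The same advertiser returns many times and may distort his purchases to obtain lower prices later (Amin et al., 2013). His value also depends on the features of the impression, usually in a way the exchange cannot describe parametrically.

Drutsa (2020) studied this scenario for an $L$-Lipschitz valuation on $[0,1]^d$. His algorithm PELS has strategic regret $O(T^{d/(d+1)})$ over $T$ rounds, and the exponent is optimal for that class. The result has two limitations. The seller must know $L$, which is a property of the buyer's private function. She also gains nothing when the valuation is smoother than Lipschitz.

These limitations are hard to remove because feedback is one-sided. A seller who wrongly trusts a smooth model may charge too little, see every offer accepted, and never notice. To check her model she must offer prices that she expects to be rejected.

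We determine how much adaptation this feedback allows. For every $B>0$ we construct an algorithm whose regret against a $\beta$-Hölder valuation is

$$O\Big(T^{\max\left\{\frac{d}{d+\beta},\ \frac{B-\beta}{d+B}\right\}}\Big)\qquad\text{for all }0<\beta\le B .$$

It is given neither $\beta$ nor the Hölder constant (Th. 1). The first exponent is the minimax one. The second is unavoidable for every algorithm that is optimal at smoothness $B$ (Th. 2). The first dominates for all $\beta\le B$ exactly when $B\le 3d$ (Cor. 1).

With $B=3d$, the seller thus keeps the rate of PELS for every unknown Lipschitz constant and improves on it for smoother valuations, down to $T^{1/4}$. The leading term does not depend on the buyer's discount. The same algorithm has sublinear regret against every continuous valuation (Prop. 4).

The analysis rests on two tools:

- (a) a localization bound that remains useful when the seller's smoothness model is wrong (Prop. 2);
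- (b) an amortized argument showing that a local polynomial search needs only a constant number of exploration rounds per box on average, even for adversarial contexts (Prop. 3).

## 2. Setup of Repeated Contextual Auctions

We use the model of Drutsa (2020) and also allow the seller to randomize. Let $d\ge1$ and $\mathbb X=[0,1]^d$, and let $\|\cdot\|$ be the $\ell_\infty$-norm. The buyer has a private valuation $v:\mathbb X\to[0,1]$. In round $t$ both parties see a context $x_t\in\mathbb X$. The seller offers a price $p_t\ge0$, and the buyer accepts ($a_t=1$) or rejects ($a_t=0$). The seller's algorithm $\mathcal A$ is announced beforehand, but the buyer does not know its future coin tosses.

The buyer has a discount $\gamma\in(0,1)$ and believes that future contexts are drawn from a distribution $D$. In each round $t$ he takes the first decision of a continuation strategy that maximizes $\mathbb E\sum_{s=t}^T\gamma^{s-1}a_s(v(x_s)-p_s)$. The actual sequence $x_{1:T}$ is arbitrary and need not follow $D$. The *strategic regret* is

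$$\mathtt{SRegret}(T,\mathcal A,v,\gamma,x_{1:T},D):=\mathbb E\sum_{t=1}^T\big(v(x_t)-a_tp_t\big).$$

The expectation is over the seller's coins, and we take the worst case over the buyer's tie-breaking. For fixed $\gamma$ and a class $\mathcal V$, let $R_T(\mathcal A,\mathcal V)$ be the supremum of this quantity over $v\in\mathcal V$, $x_{1:T}$ and $D$. As for PELS, the seller knows a bound $\gamma_0\in[\gamma,1)$. We write $\tau:=1/(1-\gamma_0)$.

For $\beta>0$, the *Hölder class* $\mathcal V(\beta,L)$ consists of the functions $v:\mathbb X\to[0,1]$ such that every $z\in\mathbb X$ has a polynomial $P_z$ of degree less than $\beta$ with

$$|v(y)-P_z(y)|\le L\|y-z\|^\beta\qquad\forall y\in\mathbb X. \tag{1}$$

In particular, $\mathcal V(1,L)$ is the class of $L$-Lipschitz valuations. The classes grow with $L$, and we assume $L\ge1$.

## 3. Related Work and Background

**Related Work.** One line of work concerns noiseless posted pricing. It includes the non-contextual problem with a truthful buyer (Kleinberg & Leighton, 2003) or a strategic one (Amin et al., 2013; Mohri & Muñoz Medina, 2014). It also includes strategic buyers with linear valuations (Amin et al., 2014; Zhiyanov & Drutsa, 2020).

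Closest to our work are Mao et al. (2018), who found the rate $T^{d/(d+1)}$ for a truthful Lipschitz buyer, and Drutsa (2020), who attained it against a strategic one. Both assume that $L$ is known. In the related problem of bilateral trade with truthful agents, Coccia et al. (2026) handle unknown $L$ at the cost of an extra factor $L\log T$. Hölder valuations with noise lead to different rates (Tullii et al., 2024).

A second line concerns unknown smoothness under noisy feedback. Impossibility results are known for continuum-armed bandits (Locatelli & Carpentier, 2018), contextual bandits (Gur et al., 2022) and demand learning (Ye & Jiang, 2024). Hadiji (2019) described the admissible rates for continuum-armed bandits. We adopt this viewpoint, and our lower bound uses the hidden-bump method of that literature. To our knowledge, the adaptive rates for noiseless contextual pricing were not known, even for a truthful buyer.

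**Background on Pricing Algorithms.** We borrow four ideas.

1. Delaying the use of a decision makes a discounting buyer almost truthful. Our Prop. 1 is a version of Proposition 2.1 of Haghtalab et al. (2022).
2. One can keep a convex set of candidate models, cut it when it is wide at the current context, and exploit otherwise (Cohen et al., 2016). Liu et al. (2021) analyze such searches by volumes at several scales.
3. The context space can be refined hierarchically (Mao et al., 2018; Drutsa, 2020).
4. Occasional tests expose errors that one-sided feedback hides, as in apple tasting (Helmbold et al., 2000) and corruption-robust search (Zuo, 2024).

Write $\|f\|_E:=\sup_E|f|$, and $|E|$ for Lebesgue measure. The only non-elementary result we use is the Remez inequality of Brudnyi & Ganzburg (1973). If $A\subset\mathbb R^d$ is a cube, $E\subseteq A$ is measurable with $|E|>0$, and $P$ is a polynomial of degree at most $\ell$, then

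$$\|P\|_A\le\big(4d\,|A|/|E|\big)^{\ell}\,\|P\|_E. \tag{2}$$

We apply it to neighborhoods of finite sets, in the spirit of Yomdin (2011).

## 4. Polynomial Search Algorithms

### 4.1. Auxiliary Definitions

Fix $B>0$ and put

$$k:=\lceil B\rceil-1,\qquad \alpha:=d/(d+B).$$

Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $k$, and let $q:=\dim\mathcal P$. Unless stated otherwise, constants depend only on $d$ and $B$. The value of $C$ may change from line to line.

Bisecting all sides of $\mathbb X$ a total of $m$ times gives a partition into $2^{md}$ *boxes of depth $m$*. Boundaries are assigned so that these partitions are nested. Let $Q_m(x)$ be the box of depth $m$ containing $x$.

There is a constant $c_1\ge1$ such that, whenever $P\in\mathcal P$ and $A$ is the ancestor $j$ levels above a box $Q$,

$$\|P\|_A\le c_12^{jk}\|P\|_Q,\qquad |P(y)-P(z)|\le c_12^{-j}\|P\|_A\quad\forall y,z\in Q. \tag{3}$$

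To see this, rescale $Q$ (respectively $A$) to the unit cube, where the supremum norm controls all coefficients of $P$.

**Definition 1.** A valuation $v$ is *$(M,\Delta)$-regular* if every $z\in\mathbb X$ has a polynomial $P_z\in\mathcal P$ with $P_z(z)=v(z)$ and

$$\|v-P_z\|_{Q_m(z)}\le\Delta\,2^{(M-m)B}\qquad\text{for }0\le m\le M.$$

Regularity is preserved when $\Delta$ increases. If $\beta\le B$, then by (1) every $v\in\mathcal V(\beta,L)$ is $(M,L2^{-M\beta})$-regular for every $M$.

### 4.2. Notion of a Polynomial Search

A search has a *resolution* $M\in\mathbb Z_+$ and an *accuracy* $\varepsilon\ge2^{-MB}$. Its tolerance at depth $m\le M$ is

$$e_m:=\varepsilon\,2^{(M-m)B}.$$

Thus $e_M=\varepsilon$ and $e_0\ge1$.

To *quote* $p\in\mathbb R$ at a context $x$ means to offer the price $\max\{p,0\}$. The *response* is $b=+1$ if the buyer accepts or if $p<0$. Otherwise it is $b=-1$. Every round has regret at most 1, and a round with response $+1$ has regret at most $v(x)-p$. A response is *honest* if

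$$b\,(p-v(x))\le\varepsilon.$$

The seller may store the *record* $(x,p,b)$ in a box containing $x$. Records are never removed during a search.

**Definition 2.** For a box $Q$ of depth at most $M$ and $\lambda\ge0$, let $K_Q(\lambda)$ be the set of $P\in\mathcal P$ such that

- $\|P\|_{\mathbb X}\le\lambda e_0$, and
- $b\,(p-P(y))\le\lambda e_i$ for every record $(y,p,b)$ stored in a box $A\supseteq Q$, where $i$ is the depth of $A$.

These sets are compact and convex. They shrink over time and when we pass from a box to a sub-box. For $\theta\in[0,1]$,

$$(1-\theta)K_Q(\lambda)+\theta K_Q(\lambda')\subseteq K_Q\big((1-\theta)\lambda+\theta\lambda'\big). \tag{4}$$

A context $x$ is *consistent* if $K_{Q_M(x)}(2)\neq\emptyset$. For such $x$ and $m\le M$, define

$$[u_m,w_m]:=\{P(x):P\in K_{Q_m(x)}(3)\}.$$

The box $Q_m(x)$ is *wide at $x$* if $w_m-u_m>12e_m$. The root is never wide, because $w_0-u_0\le6e_0$.

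**Definition 3.** A *query in a box $Q$* of depth $m$ is a round with a consistent context $x\in Q$ in which $Q$ is wide at $x$, no proper ancestor of $Q$ is wide at $x$, and the seller quotes $(u_m+w_m)/2$.

### 4.3. Localization of Buyer Valuation

**Proposition 1.** *Let $H\ge\tau\ln(\tau/\varepsilon)$ be a positive integer. Suppose that changing $a_t$, with all contexts, coins and other decisions fixed, cannot change $p_{t+1},\dots,p_{t+H-1}$. Then the strategic buyer's response in round $t$ is honest.*

*Proof.* The response to a negative quote is always honest. For a nonnegative quote, a dishonest response means that the opposite decision would increase the surplus of round $t$ by more than $\varepsilon$.

Modify the buyer's optimal continuation as follows. He flips $a_t$, plays the next $H-1$ rounds as if he had not flipped it, and rejects everything afterwards. He gains more than $\gamma^{t-1}\varepsilon$ in round $t$, and his surplus in the next $H-1$ rounds is unchanged. Afterwards he loses at most

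$$\gamma^{t-1}\frac{\gamma^H}{1-\gamma}\le\gamma^{t-1}\tau \exp(-H/\tau)\le\gamma^{t-1}\varepsilon.$$

This holds for all future contexts and coins, which contradicts optimality. □

Consistency is tested with $\lambda=2$, whereas prices are computed with $\lambda=3$. This gap makes the pricing error proportional to the true approximation error, even though the seller does not know it.

**Proposition 2.** *Suppose that all records are honest and that $v$ is $(M,\Delta)$-regular with $\Delta\ge\varepsilon$. Let $x\in\mathbb X$ and $m\le M$.*

*(a) If $\Delta=\varepsilon$, then $x$ is consistent and $u_m\le v(x)\le w_m$.*

*(b) If $x$ is consistent, then $v(x)-u_m\le(\Delta/\varepsilon)(w_m-u_m)$.*

*Proof.* Take $P_x$ from Def. 1. A record $(y,p,b)$ stored in $Q_i(x)$ satisfies

$$b\,(p-P_x(y))\le\varepsilon+\Delta2^{(M-i)B}\le(1+\Delta/\varepsilon)e_i.$$

Also $\|P_x\|_{\mathbb X}\le1+\Delta2^{MB}\le(1+\Delta/\varepsilon)e_0$. Hence $P_x\in K_{Q_M(x)}(1+\Delta/\varepsilon)$. Since $P_x(x)=v(x)$, this proves (a).

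For (b), choose $P^0\in K_{Q_M(x)}(2)$ and put $\theta=\varepsilon/\Delta$. By (4),

$$(1-\theta)P^0+\theta P_x\in K_{Q_M(x)}(3-\theta)\subseteq K_{Q_m(x)}(3).$$

Evaluating at $x$ and using $P^0(x)\ge u_m$ gives $(1-\theta)u_m+\theta v(x)\le w_m$, which is the claim. □

Treating each box separately would allow a logarithmic number of queries per box. Inheriting information from the parent does not immediately help, since the parent's contexts may all lie near the zero set of a polynomial. The next proof shows that few boxes can inherit poor information.

**Proposition 3.** *Suppose that the record of each query in a box is stored in that box before the next query in it. Then, for all contexts and responses, the total number of queries in boxes of depth $m$ is at most $C2^{md}$.*

*Proof.* Fix $m\ge1$ and write $K_Q:=K_Q(3)$. For a box $Q$ of depth $m$ that is ever queried, let $J(Q)$ be the least integer $j\ge1$ such that, at the time of its first query,

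$$\|P-P'\|_Q\le12\cdot2^{j(B+1)}e_m\qquad\forall P,P'\in K_Q.$$

The constraint $\|P\|_{\mathbb X}\le3e_0$ gives $J(Q)\le m$.

*Step 1: $Q$ receives at most $CJ(Q)$ queries.* Normalize Lebesgue measure on $\mathcal P$ so that $U:=\{P:\|P\|_Q\le e_m\}$ has volume 1. At the first query,

$$\mathrm{vol}\,K_Q\le\big(12\cdot2^{J(Q)(B+1)}\big)^q.$$

At every query in $Q$, consistency provides some $P^0\in K_Q(2)$. By (3), each $F\in c_1^{-1}U$ satisfies $\|F\|_A\le2^{jk}e_m\le e_{m-j}$ on the ancestor $A$ lying $j$ levels above $Q$, for $0\le j\le m$. Thus $P^0+c_1^{-1}U\subseteq K_Q$, and $\mathrm{vol}\,K_Q\ge c_1^{-q}$.

Consider a query at $x$ with response $-1$; the other case is symmetric. Its record imposes

$$P(x)\le\tfrac12(u_m+w_m)+3e_m<\tfrac14u_m+\tfrac34w_m.$$

At the time of the query, take $P^+\in K_Q$ with $P^+(x)=w_m$. The set $\frac34P^++\frac14K_Q$ lies in $K_Q$ and has volume $4^{-q}\,\mathrm{vol}\,K_Q$. All its members violate the new constraint. So between consecutive queries the volume is multiplied by at most $1-4^{-q}$. Comparing the two volume bounds proves the claim.

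*Step 2: large values of $J$ are rare.* Fix $1\le j<m$ and a box $A$ of depth $m-j$. Let $\mathcal Q$ be the family of queried boxes $Q\subset A$ of depth $m$ with $J(Q)>j$. Suppose it is nonempty, and let $Q^*$ be the member whose first query comes last. At that moment there are $P,P'\in K_{Q^*}\subseteq K_A$ whose difference $F$ satisfies

$$\|F\|_A>12\cdot2^{j(B+1)}e_m=12\cdot2^je_{m-j}.$$

For $Q\in\mathcal Q$, let $x_Q$ be the context of its first query. The box $A$ was not wide at $x_Q$ then, and $K_A$ has only shrunk since. Therefore

$$|F(x_Q)|\le12e_{m-j}<2^{-j}\|F\|_A.$$

By (3), $|F|\le(1+c_1)2^{-j}\|F\|_A$ on the union $E$ of the boxes in $\mathcal Q$. Inequality (2) with $\ell=k+1$ gives $|E|/|A|\le C2^{-j/(k+1)}$.

Summing over $A$, at most $C2^{md}2^{-j/(k+1)}$ boxes have $J(Q)>j$. Hence

$$\sum_QJ(Q)\le2^{md}\Big(1+C\sum_{j\ge1}2^{-j/(k+1)}\Big)\le C2^{md},$$

and Step 1 completes the proof. □

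## 5. Audited Polynomial Search

The algorithm *Audited Polynomial Search* (APS) has parameters $B$ and $\gamma_0$. It runs in epochs of lengths $n=1,2,4,\dots$. An epoch of length $n$ consists of phases $M=M_0,M_0+1,\dots$, where

$$M_0:=\Big\lceil\frac{\log_2n}{d+B}\Big\rceil.$$

Phase $M$ is a search of resolution $M$, with accuracy and delay

$$\varepsilon=\varepsilon_M:=2^{Md}/n,\qquad H=H_M:=\lceil\tau\ln(2+\tau/\varepsilon_M)\rceil.$$

The choice of $M_0$ ensures $\varepsilon\ge2^{-MB}$. Each phase starts with no records and discards all unread responses. A query of the current phase is *pending* until its response is read.

Round $t$ proceeds as follows.

1. If round $t-H$ belongs to the current phase, read its response. If that round was a query in a box $Q$, store its record in $Q$.
2. If the response just read is an alarm (defined below), or if $x_t$ is inconsistent, start phase $M+1$. Round $t$ then belongs to the new phase, in which $x_t$ is consistent because there are no records.
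3. If some box is wide at $x_t$, let $m\ge1$ be the least depth of such a box.
   - If $Q_m(x_t)$ has no pending query, make a **query** in it.
   - Otherwise **wait**: quote $u_{m-1}-2\varepsilon$.
4. If no box is wide at $x_t$, toss a fresh coin.
   - With probability $\min\{1,\varepsilon\}$, **audit**: quote $w_M+2\varepsilon$.
   - Otherwise **exploit**: quote $u_M-2\varepsilon$.

An *alarm* is a response $-1$ in a waiting or exploitation round, or a response $+1$ in an audit. The deterministic variant $\mathrm{APS}^{\det}$ always exploits in step 4.

### 5.1. Regret of the APS Algorithm

The next two lemmas apply to both variants, including in an epoch that is cut short by the end of the game.

**Lemma 1.** *Every response is honest for the accuracy of its phase. If $v$ is $(M,\varepsilon_M)$-regular for some $M\ge M_0$, then the epoch never goes beyond phase $M$.*

*Proof.* The decision $a_t$ is first used in round $t+H$, if ever, so Prop. 1 applies. In phase $M$, Prop. 2(a) shows that every context is consistent. It also shows that waiting and exploitation quotes are at most $v(x_t)-2\varepsilon$, and that audit quotes are at least $v(x_t)+2\varepsilon$. Honest responses to these quotes are not alarms. □

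Let $Z_M$ be the number of exploitation rounds of phase $M$ in which $v(x_t)>w_M+4\varepsilon$ and no earlier round of the phase has produced an alarm.

**Lemma 2.** *If $v$ is $(M,\Delta)$-regular with $\Delta\ge\varepsilon_M$, the expected regret of phase $M$ is at most*

$$C2^{Md}\big(1+H_M\Delta^\alpha\big)+14\Delta\,\mathbb EZ_M.$$

*For the randomized variant, $\mathbb EZ_M\le1/\varepsilon_M$.*

*Proof.* From the round that produces the first alarm onward, the phase has at most $H$ rounds. Their cost is within the bound, because $2^{Md}\Delta^\alpha\ge2^{M(d-\alpha B)}\ge1$. We now consider the earlier rounds. In these, every waiting or exploitation quote has response $+1$.

*Queries and audits.* By Prop. 3 there are at most $C2^{Md}$ queries. The expected number of audits is at most $n\varepsilon=2^{Md}$. Each of these rounds costs at most 1.

*Waiting rounds.* A query at depth $m$ causes fewer than $H$ waiting rounds. In each of them the box of depth $m-1$ is not wide. By Prop. 2(b), the regret of such a round is at most

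$$\min\{1,\,14\Delta2^{(M-m+1)B}\}\le C\Delta^\alpha2^{(M-m)\alpha B}.$$

Since $\alpha B<d$, Prop. 3 bounds the total by

$$CH\Delta^\alpha\sum_{m\le M}2^{md+(M-m)\alpha B}\le CH\Delta^\alpha2^{Md}.$$

*Exploitation rounds.* Here $w_M-u_M\le12\varepsilon$. A round with $v(x_t)\le w_M+4\varepsilon$ costs at most $18\varepsilon$, so these rounds cost at most $18\cdot2^{Md}$ in total. There are at most $Z_M$ other rounds. By Prop. 2(b), each costs at most $12\Delta+2\varepsilon\le14\Delta$.

It remains to bound $\mathbb EZ_M$. Let $I_t$ be the indicator that round $t$ belongs to the phase, reaches step 4, satisfies $v(x_t)>w_M+4\varepsilon$, and is preceded by no alarm in the phase. Let $\xi_t\in\{0,1\}$ be the audit coin. It is independent of $I_t$ and has mean $\pi=\min\{1,\varepsilon\}$.

If $I_t\xi_t=1$, the quote is below $v(x_t)-2\varepsilon$, so the honest response is an alarm. Thus $\sum_tI_t\xi_t\le1$, and $\pi\,\mathbb E\sum_tI_t\le1$. Consequently

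$$\mathbb EZ_M=\mathbb E\sum_tI_t(1-\xi_t)\le(1-\pi)/\pi\le1/\varepsilon.\qquad\square$$

**Theorem 1.** *Let $d\ge1$, $B>0$ and $0<\gamma\le\gamma_0<1$. For every $\beta\in(0,B]$, $L\ge1$ and $T\ge1$, put*

$$N:=(LT)^{\frac d{d+\beta}},\qquad\Gamma:=\tau\ln(2\tau T)\,\big(L+N(N/T)^\alpha\big).$$

*Then, with $C$ depending only on $d$, $B$ and $\beta$,*

$$R_T(\mathrm{APS},\mathcal V(\beta,L))\le C\Big((LT)^{\frac d{d+\beta}}+L\,T^{\frac{B-\beta}{d+B}}+\Gamma\Big), \tag{5}$$

$$R_T(\mathrm{APS}^{\det},\mathcal V(\beta,L))\le C\Big(L\,T^{1-\frac{\beta}{d+B}}+\Gamma\Big). \tag{6}$$

*With the other parameters fixed, $\Gamma=o(T^{d/(d+\beta)})$ as $T\to\infty$.*

*Proof.* Fix $v\in\mathcal V(\beta,L)$ and an epoch that starts by round $T$. Its length $n$ is at most $T$. Put

$$N_n:=(Ln)^{\frac d{d+\beta}},\qquad M^*:=\Big\lceil\frac{\log_2(Ln)}{d+\beta}\Big\rceil\ge M_0.$$

Since $L2^{-M^*\beta}\le\varepsilon_{M^*}$, Lemma 1 shows that no phase beyond $M^*$ occurs.

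For $M_0\le M\le M^*$ we have $2^{M(d+\beta)}\le2^{d+B}Ln$. Therefore $\Delta_M:=2^{d+B}L2^{-M\beta}$ is at least $\varepsilon_M$, and Lemma 2 applies with $\Delta=\Delta_M$. Also $H_M\le C\tau\ln(2\tau T)$. Summing geometric series over these phases, and using $\alpha\beta<d$, gives

$$\sum_M2^{Md}\le CN_n,\qquad\sum_M2^{Md}\Delta_M^\alpha\le CL^\alpha2^{M^*(d-\alpha\beta)}\le CN_n(N_n/n)^\alpha.$$

For APS, the remaining term of Lemma 2 satisfies

$$\sum_M\Delta_M\,\mathbb EZ_M\le CLn\sum_{M\ge M_0}2^{-M(d+\beta)}\le CL\,n^{\frac{B-\beta}{d+B}}.$$

For $\mathrm{APS}^{\det}$ we use $\sum_MZ_M\le n$ instead:

$$\sum_M\Delta_MZ_M\le n\Delta_{M_0}\le CL\,n^{1-\frac\beta{d+B}}.$$

This last bound also absorbs $N_n$, since $L\ge1$ and $\beta\le B$.

Now sum over $n=1,2,4,\dots$ up to $T$. Each bound is a multiple of a positive power of $n$, so its sum is at most $C$ times its value at $n=T$. The one exception is $Ln^{(B-\beta)/(d+B)}$ for $\beta=B$, whose sum is at most $L(1+\log_2T)\le C\Gamma$. This proves (5) and (6). The last claim holds because $N$ grows polynomially in $T$ and $N/T$ decays polynomially. □

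### 5.2. Optimality of the APS Algorithm

The following bounds hold even for an algorithm that knows $T$, $\gamma$, $\beta$ and $L$.

**Theorem 2.** *Fix $d\ge1$ and $B>0$. There are a constant $c>0$ and an infinitely differentiable valuation $v_0\in\bigcap_{0<\beta\le B}\mathcal V(\beta,1)$ such that the following holds for every $\gamma\in(0,1)$, $\beta\in(0,B]$, $L\ge1$, $T\ge1$ and algorithm $\mathcal A$.*

*(a) $R_T(\mathcal A,\mathcal V(\beta,L))\ge c\min\{T,(LT)^{d/(d+\beta)}\}$.*

*(b) If $R_T(\mathcal A,\{v_0\})\le\rho$, where $1\le\rho\le cT$, then*

$$R_T(\mathcal A,\mathcal V(\beta,L))\ge c\,\frac T\rho\,\min\{1,L\rho^{-\beta/d}\}.$$

*If $\mathcal A$ is also deterministic, the factor $T/\rho$ can be replaced by $T$.*

*Proof.* *The valuations.* Suppose a smooth function $f$ has all partial derivatives of order $i$ bounded by $\delta h^{-i}$, for $0\le i\le k+1$. Then, for every $\beta\le B$, it satisfies (1) with constant $C\delta h^{-\beta}$. Indeed, take its Taylor polynomial of degree $\lceil\beta\rceil-1$. Use the remainder formula when $\|y-z\|\le h$, and bound $f(y)$ and each Taylor term separately otherwise.

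Take a smooth function with values in $[0,1]$ that vanishes at the origin and equals 1 on $[1/2,1]^d$. Let $v_0$ be $c_0$ times this function. Choose $c_0\in(0,1/2]$ so small that $v_0$ satisfies (1) with constant $1/2$ for all $\beta\le B$.

For a positive integer $g$, split $[1/2,1]^d$ into $G=g^d$ cubes of side $h=1/(2g)$, with centers $z_1,\dots,z_G$. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ with $\psi(0)=1$ and support in $(-1/2,1/2)^d$. For $S\subseteq\{1,\dots,G\}$, define

$$v_S(x):=v_0(x)+\delta\sum_{i\in S}\psi\Big(\frac{x-z_i}h\Big),\qquad\delta:=c_2\min\{1,Lg^{-\beta}\}.$$

The bumps have disjoint supports. So, for a small enough $c_2\in(0,1/2]$, all $v_S$ belong to $\mathcal V(\beta,L)$.

*The buyer and the contexts.* Let $D$ be the point mass at the origin. Since $v_S(0)=0$, the buyer's best expected future surplus is zero whatever he does now. It is therefore optimal to accept exactly when $p_t\le v_S(x_t)$, and we let him do so. Every round then has nonnegative regret.

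We will choose $G\le T$. Present each $z_i$ exactly $r=\lfloor T/G\rfloor\ge T/(2G)$ times, in a fixed order, and present the origin in the remaining rounds.

Fix the seller's coins. Call $i$ *probed under $S$* if, against $v_S$, she ever offers a price above $c_0$ at $z_i$. We use two facts.

- If $i\notin S$ is probed under $S$, the rounds at $z_i$ cost at least $c_0$ against $v_S$.
- If $I$ is disjoint from $S$ and no member of $I$ is probed under $S$, then the plays against $v_S$ and $v_{S\cup I}$ coincide, by induction on rounds. For each $i\in I$, the rounds at $z_i$ then cost at least $r\delta$ against $v_{S\cup I}$.

*Part (a).* Let $N=(LT)^{d/(d+\beta)}$ and $g=\lfloor\min\{T,N\}^{1/d}\rfloor$, and draw $S$ uniformly. For each $i$, pair every $S\not\ni i$ with $S\cup\{i\}$. By the two facts, the rounds at $z_i$ cost at least $\frac12\min\{c_0,r\delta\}$ on average. The average regret is thus at least $\frac12\min\{c_0G,T\delta/2\}$. Finally, $G\ge2^{-d}\min\{T,N\}$ and $T\delta\ge c_2\min\{T,N\}$.

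*Part (b).* Let $g=\lceil(2\rho/c_0)^{1/d}\rceil$. Then $2\rho/c_0\le G\le C\rho$, so $G\le T$ if $c$ is small enough. By the first fact, the expected number of indices probed under $\emptyset$ is at most $\rho/c_0\le G/2$. Some $i$ is therefore unprobed with probability at least $1/2$. By the second fact, the regret against $v_{\{i\}}$ is at least $r\delta/2\ge T\delta/(4G)$.

If $\mathcal A$ is deterministic, the set $I$ of unprobed indices is fixed and has at least $G/2$ members. The regret against $v_I$ is then at least $Gr\delta/2\ge T\delta/4$. Substituting $g^d=G\le C\rho$ gives both claims. □

By Th. 1 with $B=\beta$ and Th. 2(a), the minimax rate on $\mathcal V(\beta,L)$ is $T^{d/(d+\beta)}$. Call an algorithm *optimal at $\beta$* if its regret on $\mathcal V(\beta,L)$ is $O(T^{d/(d+\beta)})$ for every fixed $L$.

**Corollary 1.** *Let $B>0$.*

*(a) Both variants of APS are optimal at $B$. For $\beta\le B$ and fixed $L$, their regrets on $\mathcal V(\beta,L)$ are*

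$$\Theta\Big(T^{\max\left\{\frac d{d+\beta},\frac{B-\beta}{d+B}\right\}}\Big)\ \text{ for APS},\qquad\Theta\Big(T^{1-\frac\beta{d+B}}\Big)\ \text{ for }\mathrm{APS}^{\det}.$$

*No randomized (respectively, deterministic) algorithm that is optimal at $B$ has a smaller order of regret on any of these classes.*

*(b) For $\beta<B$, some algorithm is optimal at both $\beta$ and $B$ if and only if $B\le d+\beta+d^2/\beta$. No deterministic algorithm is optimal at both.*

*(c) Some algorithm is optimal at every $\beta\in(0,B]$ if and only if $B\le3d$.*

*Proof.* The upper bounds in (a) are Th. 1. An algorithm optimal at $B$ has regret $O(T^\alpha)$ against $v_0$, so Th. 2 with $\rho$ of order $T^\alpha$ gives the lower bounds.

The inequality $\frac{B-\beta}{d+B}\le\frac d{d+\beta}$ is equivalent to $B\le d+\beta+d^2/\beta$. Also, $1-\frac\beta{d+B}>\frac d{d+\beta}$ whenever $\beta<B$. This proves (b).

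The function $\beta\mapsto d+\beta+d^2/\beta$ has minimum $3d$, attained at $\beta=d$. This proves (c). □

## 6. Extensions and Discussion

### 6.1. Analysis of the Regret Upper Bound

For $L\ge1$ and large $\tau$, the leading term in Theorem 1 of Drutsa (2020) is of order $\tau^{2+d/(d+1)}\ln\tau\cdot(LT)^{d/(d+1)}$, and $L$ is an input of the algorithm. Our results compare with it as follows.

- In the same deterministic model, $\mathrm{APS}^{\det}$ with $B=1$ has regret $O(T^{d/(d+1)})$ for every unknown $L$. Its leading term is linear in $L$, which Th. 2(b) shows to be necessary.
- APS with $B=1$ has leading term $C(LT)^{d/(d+1)}$, where $C$ depends only on $d$. This is optimal in both $L$ and $T$, although $L$ is unknown.
- APS with $B=3d$ has regret $O(T^{d/(d+1)})$ on every Lipschitz class and $O(T^{1/4})$ against $v_0$. By Th. 2(b), every deterministic algorithm with regret $O(T^{d/(d+1)})$ on $\mathcal V(1,1)$, including PELS, has regret $\Omega(T^{d/(d+1)})$ against this one smooth valuation.

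The constants depend on $d$ and $B$, and we have not optimized them. The lower bounds use the supremum over beliefs $D$ that is part of the model. Their proof also applies to a myopic buyer, but it does not cover a strategic buyer who is required to hold correct beliefs.

### 6.2. On Non-Lipschitz Valuation

Drutsa (2020, Sec. 6.2) asks about non-Lipschitz valuations and suggests that jumps may prevent learning. Continuity alone turns out to be enough.

**Proposition 4.** *For every continuous $v:\mathbb X\to[0,1]$, both variants of APS have $R_T(\cdot,\{v\})=o(T)$.*

*Proof.* Put

$$\omega_M:=\sup_{y,z\in\mathbb X}\frac{|v(y)-v(z)|}{\max\{1,2^M\|y-z\|\}^B}.$$

This sequence is non-increasing, and it tends to 0 by uniform continuity. Taking $P_z\equiv v(z)$ shows that $v$ is $(M,\omega_M)$-regular.

In an epoch of length $n$, let $\eta_n:=\max\{\varepsilon_{M_0},\omega_{M_0}\}$, so $\eta_n\to0$. Let $M^*$ be the least $M\ge M_0$ with $\varepsilon_M\ge\eta_n$, and put $\Delta:=\varepsilon_{M^*}\le2^d\eta_n$. Then $v$ is $(M,\Delta)$-regular for all $M\ge M_0$. By Lemma 1, no phase beyond $M^*$ occurs.

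For large $n$ we have $\Delta\le1$. Lemma 2 then bounds the regret of the epoch by

$$14\Delta n+Cn\sum_{M=M_0}^{M^*}\varepsilon_M(1+H_M)=O(n\sqrt\Delta)=o(n),$$

because $\varepsilon_MH_M=O(\sqrt{\varepsilon_M})$ for fixed $\tau$. Summing over epochs proves the claim. □

A single jump does prevent learning, by the standard bisection argument for thresholds. Use the buyer of Th. 2, and add $c_0$ to $v_0(x)$ whenever the first coordinate of $x$ is at least $\theta$, where $\theta$ is uniform on $(1/2,1)$. Present contexts in $[1/2,1]^d$ whose first coordinates follow the bisection search for $\theta$.

Given everything the seller has seen, the current value is $c_0$ or $2c_0$ with equal probability. Her expected revenue is at most $c_0$ per round, so her regret averaged over $\theta$ is at least $c_0T/2$.

### 6.3. Horizon-Independence

APS never uses $T$. Its rates also survive without $\gamma_0$: use $\tau=2+\log_2n$ in the epoch of length $n$. Prop. 1 applies once this value reaches $1/(1-\gamma)$, and the earlier epochs contain at most $2^{1/(1-\gamma)}$ rounds. Th. 1 then holds with $\tau=2+\log_2T$ and this additional constant term.

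## 7. Conclusions

We determined what unknown smoothness costs a seller who faces a strategic buyer in repeated contextual posted-price auctions. A randomized seller attains the minimax rate for all Hölder exponents up to $3d$ at once. Optimality at any larger exponent forces a polynomial loss on some rougher class, and APS incurs the smallest possible such loss. A deterministic seller can do without the Hölder constant, but she can be optimal for only one exponent.

## References

Amin, K., Rostamizadeh, A., and Syed, U. Learning prices for repeated auctions with strategic buyers. In *NIPS*, 2013.

Amin, K., Rostamizadeh, A., and Syed, U. Repeated contextual auctions with strategic buyers. In *NIPS*, 2014.

Brudnyi, Yu. A. and Ganzburg, M. I. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7:345–356, 1973.

Coccia, E., Bernasconi, M., and Celli, A. Nonparametric contextual online bilateral trade. arXiv:2602.12904, 2026.

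Cohen, M. C., Lobel, I., and Paes Leme, R. Feature-based dynamic pricing. In *EC*, 2016.

Drutsa, A. Optimal non-parametric learning in repeated contextual auctions with strategic buyer. In *ICML*, PMLR 119:2668–2677, 2020.

Gur, Y., Momeni, A., and Wager, S. Smoothness-adaptive contextual bandits. *Operations Research*, 2022. arXiv:1910.09714.

Hadiji, H. Polynomial cost of adaptation for X-armed bandits. In *NeurIPS*, 2019.

Haghtalab, N., Lykouris, T., Nietert, S., and Wei, A. Learning in Stackelberg games with non-myopic agents. In *EC*, 2022. arXiv:2208.09407.

Helmbold, D. P., Littlestone, N., and Long, P. M. Apple tasting. *Information and Computation*, 161(2):85–139, 2000.

Kleinberg, R. and Leighton, T. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *FOCS*, 2003.

Liu, A., Paes Leme, R., and Schneider, J. Optimal contextual pricing and extensions. In *SODA*, 2021.

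Locatelli, A. and Carpentier, A. Adaptivity to smoothness in X-armed bandits. In *COLT*, 2018.

Mao, J., Paes Leme, R., and Schneider, J. Contextual pricing for Lipschitz buyers. In *NeurIPS*, 2018.

Mohri, M. and Muñoz Medina, A. Optimal regret minimization in posted-price auctions with strategic buyers. In *NIPS*, 2014.

Tullii, M., Gaucher, S., Merlis, N., and Perchet, V. Improved algorithms for contextual dynamic pricing. arXiv:2406.11316, 2024.

Ye, Z. and Jiang, H. Smoothness-adaptive dynamic pricing with nonparametric demand learning. In *AISTATS*, 2024.

Yomdin, Y. Remez-type inequality for discrete sets. *Israel Journal of Mathematics*, 186:45–60, 2011.

Zhiyanov, A. and Drutsa, A. Bisection-based pricing for repeated contextual auctions against strategic buyer. In *ICML*, 2020.

Zuo, S. Corruption-robust Lipschitz contextual search. In *ALT*, 2024.
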